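# Detection boundary for rare and weak genetic effects of arbitrary architecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** The detection boundary of SNP-set tests is known for additive effects and a few other parametric models, but complex traits need not follow any of them. We let a trait depend in an arbitrary way on $K\le L^{1-\alpha}$ of $L$ SNPs, $\alpha>1/2$, with no restriction on the order of interactions, the trait distribution or the heritability. We show that one number governs detection: the *information density* $D=\max_V I(X_V;Y)/|V|$, where $V$ ranges over sets of causal SNPs. For every architecture, the sample size needed for detection is of order $\log L/D$. For weak effects the constant lies between the Ingster–Donoho–Jin value $r^*(\alpha)$ and 1, and neither end can be improved. When $K=L^{o(1)}$ the constant is exactly 1. These results allow arbitrary local linkage disequilibrium. For independent SNPs we also prove that every architecture of a common binary trait, or of a Gaussian-noise trait with bounded genetic value, has a sharp threshold in sample size. A convex program gives the threshold, and a higher-order form of Higher Criticism attains it.

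*Key words and phrases:* Detection boundary, Higher Criticism, epistasis, mutual information, sharp threshold, SNP-set methods.

## 1. Introduction

A SNP-set test asks whether any of $L$ SNPs is associated with a trait. When it finds nothing, one would like to know whether another method could have succeeded on the same data. Wu et al. (2014) answered this for the additive model with Gaussian errors. If $K=L^{1-\alpha}$ SNPs have normalized effects $\sqrt{2r\log L}$, then all tests fail below the curve

$$
r^*(\alpha)=\begin{cases}\alpha-1/2,&1/2<\alpha<3/4,\\ (1-\sqrt{1-\alpha})^2,&3/4\le\alpha<1,\end{cases}
$$

of Ingster (1997) and Donoho and Jin (2004), and Higher Criticism (HC) succeeds above it. They pointed out that the additive model may miss much of the real genetic architecture, and suggested that joint analysis pays off mainly for gene–gene interactions.

In this paper we drop the parametric model. For individual $k$ we assume only that

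$$
Y_k\mid X_{k1},\dots,X_{kL}\ \sim\ W\big(\cdot\mid X_{k\pi(1)},\dots,X_{k\pi(K)}\big),\tag{1}
$$

where $\pi$ gives the unknown locations of the causal SNPs. The *architecture* $W$ is any conditional distribution. It may contain dominance, interactions of any order, thresholds and variance effects, and the trait may be of any type.

Our study has two parts. The first is a detection boundary that holds for all $W$. Let $I(V)$ be the mutual information between the trait and a set $V$ of causal SNPs in one individual, and define the *information density*

$$
D=\max_{\emptyset\ne V\subset\{1,\dots,K\}}\frac{I(V)}{|V|}.\tag{2}
$$

The critical sample size is always of order $\log L/D$. For weak effects it lies, to first order, between

$$
r^*(\alpha)\,\frac{\log L}{D}\qquad\text{and}\qquad\frac{\log L}{D}.
$$

Thus the additive curve is a universal limit once signal strength is measured by $D$.

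The second part locates the boundary exactly. We introduce a convex program that characterizes detectability, and a statistic of HC type built from its solution. Under a regularity condition, the best sum of error rates falls from 1 to 0 as the sample size changes by a factor $1+o(1)$.

Earlier exact boundaries concern particular architectures. They include linear regression [Ingster, Tsybakov and Verzelen (2010), Arias-Castro, Candès and Plan (2011), Reeves, Xu and Zadik (2019)], binary regression [Mukherjee, Pillai and Lin (2015)] and group testing [Coja-Oghlan et al. (2022)]. For general structured signals in Gaussian noise, Addario-Berry et al. (2010) give bounds that need not match. Subgraph density plays a role like that of (2) for planted subgraphs [Mossel et al. (2023), Elimelech and Huleihel (2025)], where the observations are independent given the planted set. General models of the form (1) have been studied for *identifying* the causal variables [Atia and Saligrama (2012), Scarlett and Cevher (2017)]. That task is limited by the least informative variables, whereas detection is driven by the most informative ones.

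For fixed $W$, formula (2) is an analogue of the resolvability region of a multiple-access channel [Steinberg (1998)], and a standard truncation proves it. The difficulty is the rare and weak regime. There are then $2^K$ sets $V$ with $K$ a power of $L$, and nothing is known about the dependence among their likelihood ratios. We replace these $2^K$ constraints by two constraints per SNP, by revealing each individual's genotypes in a separate, suitably chosen random order. The order comes from the greedy argument of Edmonds (1970), and mixing orders is the time-sharing device of multiuser information theory.

The paper is organized as follows. Section 2 gives the model and the detection boundary. Section 3 presents the HC procedure and the sharp threshold. Section 4 treats single-SNP methods and exhaustive search, Section 5 gives examples, and Section 6 discusses limitations. The lemmas and all proofs are in the Appendix.

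## 2. Genetic model and detection boundary

Genotypes take values in a finite set $\mathcal X$ and have a fixed law $\mu$ of full support, for example $\mathrm{Binomial}(2,q)$. Put $M=1/\min_x\mu(x)$ and $[K]=\{1,\dots,K\}$. The $n$ individuals are independent. We let $L\to\infty$, and $n$, $K$ and $W$ may depend on $L$ in any way subject to the following conditions.

**(A1)** Each SNP has law $\mu$. Two sets of SNPs at distance more than $\Delta$ from each other are independent, where $\Delta+1=L^{o(1)}$.

**(A2)** $K\le L^{1-\alpha}$ for a fixed $\alpha\in(1/2,1)$.

Linkage disequilibrium (LD) within distance $\Delta$ is unrestricted. A *placement* is a map $\pi:[K]\to[L]$ whose values are pairwise more than $2\Delta$ apart. Under (A1) and (A2), all but a vanishing fraction of maps are placements.

Let $P$ be the law of $(X_1,\dots,X_K,Y)$ when the $X_j$ are i.i.d. $\mu$ and $Y\sim W(\cdot\mid X)$. Let $\nu$ be the law of $Y$. For $V\subset[K]$ set

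$$
\lambda_V(x_V,y)=\frac{P(X_V=x_V\mid Y=y)}{\mu^{V}(x_V)},\qquad I(V)=E_P\log\lambda_V,\qquad \chi^2(V)=E_P\lambda_V-1 .
$$

We assume $D>0$ and test

- $H_0$: the traits are i.i.d. $\nu$ and independent of the genotypes, against
- $H_1$: model (1) holds with a uniformly random placement.

**Definition.** Let $R_n$ be the smallest sum of type I and type II error rates. Following Wu et al. (2014), a test has *asymptotically full power* if its error sum tends to 0, and all tests are *asymptotically powerless* if $R_n\to1$.

The trait vector has the same law under both hypotheses. A test of level $u$ can therefore be given conditional level $\sqrt u$ for every trait vector, at a cost of at most $\sqrt u$ in power, by accepting whenever its conditional level is larger. So our results also apply to the composite null of independence with an unspecified trait distribution.

Weakness of effects is expressed by a Lindeberg-type condition: one individual's trait rarely says much about any one genotype.

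**(A3)** For every $\eta>0$, $\ \max_j P\{P(X_j\mid X_{[K]\setminus j},Y)>(1+\eta)\mu(X_j)\}=o(D)$.

For a binary trait, (A3) holds if changing one genotype changes the disease odds by a factor that is uniformly $1+o(1)$. For $Y=f(X)+\sigma\varepsilon$ with $\varepsilon\sim N(0,1)$, suppose changing one genotype moves $f$ by at most $b\sigma$. Then $P(X_j\mid X_{[K]\setminus j},Y)/\mu(X_j)\le e^{b|\varepsilon|+b^2/2}$, so (A3) holds if $b\to0$ and $b^2\log(1/D)\to0$. The total heritability need not be small.

**Theorem 1.** *Consider model (1) under (A1) and (A2), and fix $\delta>0$.*

*(i) If $nD\ge(1+\delta)\log L$, some test has asymptotically full power.*

*(ii) There is $c=c(\alpha,M)>0$ such that all tests are asymptotically powerless if $nD\le c\log L$.*

*(iii) Under (A3), all tests are asymptotically powerless if $nD\le(r^*(\alpha)-\delta)\log L$.*

*(iv) If $K=L^{o(1)}$, all tests are asymptotically powerless if $nD\le(1-\delta)\log L$.*

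Parts (i), (ii) and (iv) assume nothing about the form of $W$. Proposition 4 shows that the constants in (i) and (iii) are the best possible.

## 3. A Higher Criticism procedure for arbitrary architectures

In this section $\Delta=0$. HC succeeds by adding up moderate evidence from many SNPs, rather than relying on the most extreme one. We apply the same idea to sets of SNPs.

Consider the *causal array*, which consists of the trait vector $\mathbf Y$ and the $K$ causal genotype columns $\mathbf X_1,\dots,\mathbf X_K$. Its law $P^n$ has density $\Lambda=\prod_k\lambda_{[K]}$ with respect to $Q=(\mu^K\otimes\nu)^n$. Unmarked norms are in $L^2(Q)$.

A *truncation* is a function $F$ of the causal array with $0\le F\le\Lambda$, and its *mass* is $E_QF$. Write $F_V=E_Q[F\mid\mathbf X_V,\mathbf Y]$. Let $\bar F_v$ be the average of $F_V$ over all ordered $v$-tuples $V$ of distinct indices. It is a symmetric function of $v$ genotype columns, and also depends on $\mathbf Y$. Define

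$$
\mathcal E_z(F)=\sum_{v=1}^K\frac{z^v}{v!}\|\bar F_v\|^2,\qquad 
\mathcal H_n(z)=\min_{0\le F\le\Lambda}\{1-E_QF+\mathcal E_z(F)\}.\tag{3}
$$

The minimum is attained, because the objective is convex and continuous on a weakly compact set. The index $\mathcal H_n(z)$ lies in $[0,1]$. It is nondecreasing in $z$, and also in $n$, as one sees by integrating out an individual.

From now on $z=K^2/L$. Let $F$ attain $\mathcal H_n(z/500)$, and put

$$
a_v=\frac{2(z/500)^v\,\bar F_v}{K(K-1)\cdots(K-v+1)},\qquad 
\Phi=\sum_{\emptyset\ne V\subset[K]}a_{|V|}(\mathbf X_V,\mathbf Y).
$$

Let $\Phi=\sum_{U\subset[K]}b_{|U|}(\mathbf X_U,\mathbf Y)$ be the Hoeffding decomposition in the genotype columns under $Q$, given $\mathbf Y$. On the full data define

$$
H=\sum_{U\subset[L],\,|U|\le K}4^{|U|}\,b_{|U|}(\mathbf X_U,\mathbf Y),\qquad 
\mathrm{HC}^W=T_{1/4}(H^2).\tag{4}
$$

Here $T_\rho$ is the operator that averages over keeping each coordinate with probability $\rho$ and otherwise redrawing it. In (4) the coordinates are the genotype columns. The terms with $|U|=1$ form a centered sum of single-SNP scores, like the centered count in ordinary HC.

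**Theorem 2.** *Let $\Delta=0$ and $K^2\le L$. For every $W$ and $n$,*

$$
1-\tfrac12\mathcal H_n(z)-\sqrt{\tfrac12\mathcal H_n(z)}\ \le\ R_n\ \le\ 15\sqrt{1-\mathcal H_n(z/500)} .
$$

*The upper bound holds for the test that rejects when $\mathrm{HC}^W>\sqrt{1-\mathcal H_n(z/500)}$.*

To turn this into a threshold in $n$ we use one more condition.

**(A4)** $\chi^2(V)\le C|V|D$ for all $V$, with $C$ fixed.

**Proposition 1.** *Condition (A4) holds for every architecture of a categorical trait whose category probabilities are bounded away from 0. It also holds for $Y=\beta_0+f(X)+\sigma\varepsilon$ with $\varepsilon\sim N(0,1)$ and any $f$ such that $\sup|f|/\sigma$ is bounded.*

We also consider imperfect tagging. Let $W_\delta$ be the architecture in which each genotype is independently redrawn from $\mu$ with probability $\delta$ before $W$ is applied.

**Theorem 3.** *Assume $\Delta=0$ and (A2), and fix $\delta\in(0,1)$. Let*

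$$
n^*=\min\{n:\mathcal H_n(K^2/L)\ge1/2\}.
$$

*(i) Under (A4), all tests are asymptotically powerless if $n\le(1-\delta)n^*$, and $\mathrm{HC}^W$ has asymptotically full power if $n\ge(1+\delta)n^*$.*

*(ii) For every architecture, if $\liminf R_n>0$ for $W$, then $R_n\to1$ for $W_\delta$.*

## 4. Connections to single-SNP methods and exhaustive search

Let $D_v$ be the maximum in (2) restricted to $|V|\le v$. We first consider the usual statistic

$$
\mathrm{HC}_L=\sup_{0<t\le1/2}\frac{\#\{j:p_j\le t\}-Lt}{\sqrt{Lt(1-t)}}
$$

and the minimal $p$-value. Each $p_j$ may be any function of $(\mathbf X_j,\mathbf Y)$, independently randomized if needed, that is uniform under $H_0$ given $\mathbf Y$.

**Proposition 2.** *Assume $\Delta=0$ and (A2). There is $c=c(\alpha,M)>0$ such that the following holds under $H_1$ when $nD_1\le c\log L$. The $p$-values can be coupled with i.i.d. uniform variables so that $\mathrm{HC}_L$ changes by $o_P(1)$ and the minimal $p$-value is unchanged with probability tending to 1.*

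Next we consider exhaustive multilocus search [Marchini, Donnelly and Cardon (2005)], which does not require knowing $W$. Let the trait have a fixed number of categories, with $n_y$ individuals in category $y$. For a set $A$ of SNPs that are pairwise more than $2\Delta$ apart, put

$$
G_A=\sum_y n_y\,\mathrm{KL}(\hat P_{A\mid y}\,\|\,\mu^{A}),
$$

where $\hat P_{A\mid y}$ is the empirical genotype law in category $y$.

**Proposition 3.** *Assume (A1) and (A2), and fix $v$ and $\delta>0$. Reject if $G_A>(1+\delta/2)|A|\log L$ for some such $A$ with $1\le|A|\le v$. This test has asymptotically full power if $nD_v\ge(1+\delta)\log L$.*

Exhaustive search is thus optimal to first order when $K=L^{o(1)}$ and a set of bounded size attains $D$.

For any trait, the proof of Theorem 1(i) with $|V|=1$ shows that a single-SNP scan succeeds when $nD_1\ge(1+\delta)\log L$. Together with Proposition 2, this quantifies the suggestion of Wu et al. (2014). For independent SNPs, *joint analysis reduces the sample size required by the minimal $p$-value and ordinary HC by a factor of order $D/D_1$.*

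## 5. Examples

**Additive traits.** Let $Y=\beta_0+\sum_j\beta_jX_j+\sigma\varepsilon$ have heritability $h^2$, and put $\omega=2q(1-q)$. Then

$$
I(V)\le I(X_V;Y\mid X_{V^c})\le\sum_{j\in V}\frac{\omega\beta_j^2}{2\sigma^2},\qquad 
I(\{j\})\ge\tfrac12\mathrm{Var}\,E[X_j\mid Y]\ge\frac{\omega^2\beta_j^2}{2\,\mathrm{Var}\,Y}.
$$

The second chain uses the Pinsker and Cauchy–Schwarz inequalities. Hence $D/D_1\le1/\{\omega(1-h^2)\}$, and joint analysis gains at most a constant factor unless $h^2\to1$.

In the calibration $n\omega\beta_j^2/\sigma^2=2r_j\log L$, the first chain gives $nD\le(\max_jr_j)\log L$. If $n=L^a$ and $\max_jr_j$ is a positive constant, the second gives $\log(1/D)=O(\log L)$, so (A3) holds. In our setting Theorem 1(iii) therefore gives the lower bound $r^*(\alpha)$ for every $a>0$. The corresponding theorem of Wu et al. (2014) requires $n\gg K^2$.

**Binary traits.** Here $\chi^2(V)$ equals $h^2(V)=\mathrm{Var}\,E[Y\mid X_V]/\mathrm{Var}\,Y$, the broad-sense heritability explained by $V$ on the observed scale. If the prevalence is bounded away from 0 and 1, then $I(V)\asymp h^2(V)$. For every penetrance function, the critical sample size is then of order

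$$
\log L\cdot\min_V\frac{|V|}{h^2(V)} .
$$

**Interaction modules.** Split the causal SNPs into disjoint modules $A_1,\dots,A_{K/v}$ of size $v$. Let $\xi(x)$ be the standardized genotype, and for $y=\pm1$ put

$$
W(y\mid x)=\frac12\Big(1+yb\sum_i\prod_{j\in A_i}\xi(x_j)\Big).\tag{5}
$$

**Proposition 4.** *Fix $v\ge1$, and let $\Delta=0$ and $K=v\lfloor L^{1-\alpha}/v\rfloor$. If $b\to0$ fast enough, then (5) satisfies (A3) and (A4), and*

$$
\frac{n^*D}{\log L}\to r^*\Big(1-\frac{1-\alpha}{v}\Big).
$$

The limit equals $r^*(\alpha)$ for $v=1$ and tends to 1 as $v\to\infty$. So, among weak architectures with the same information density, an additive one is the easiest to detect.

## 6. Discussion

The limit of gene detection does not depend on a parametric form for the genetic effects. Its order is set by the information density. The exact constant depends on finer structure, as Proposition 4 shows, and under (A4) it is given by (3).

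Several limitations remain. The statistic $\mathrm{HC}^W$ and the scan in Theorem 1(i) use $W$ and may take exponential time, so they serve as benchmarks. The lower bounds apply to all procedures, including those that know $W$. We assume a common genotype law and no long-range LD, while Wu et al. (2014) allow varying allele frequencies and weak long-range correlation in the additive case. Theorems 2 and 3 require independent SNPs, and we do not know whether (A4) can be dropped from Theorem 3(i). Finally, some restriction like (A2) is needed: for $\alpha<1/2$, quadratic tests detect additive effects with $nD=o(\log L)$ [Arias-Castro, Candès and Plan (2011)].

## Appendix A: Fundamental lemmas

Write $\psi(x)=x\log x-x+1$. Since $\psi''(x)=1/x$,

$$
(x-1)^2\le2B\,\psi(x)\qquad\text{for }0\le x\le B,\ B\ge1.\tag{6}
$$

The first lemma is the truncated second moment method [Ingster (1997)].

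**Lemma 1.** *Let $F$ be a truncation of mass $m$. Then*

$$
1-R_n\le\tfrac12(1-m)+\tfrac12\sqrt{2(1-m)+S}.
$$

*If $\Delta=0$, one may take $S=\mathcal E_{K^2/L}(F)$. Under (A1) and (A2), for large $L$ one may take*

$$
S=2\sum_{v\ge1}\frac1{v!}\Big(\frac{(2\Delta+1)K^2}{L}\Big)^v\max_{|V|=v}\|F_V\|^2 .
$$

*Proof.* The likelihood ratio of the full data is $\tilde\Lambda=E_\pi\Lambda(\mathbf X_\pi,\mathbf Y)$, and $1-R_n=\frac12E_0|\tilde\Lambda-1|$. Put $\tilde F=E_\pi F(\mathbf X_\pi,\mathbf Y)\le\tilde\Lambda$, which has mean $m$. By the triangle and Cauchy–Schwarz inequalities, it suffices to show $E_0\tilde F^2\le1+S$.

Take independent placements $\pi,\pi'$. Call a SNP of one placement *matched* if it is within distance $\Delta$ of a SNP of the other. By the spacing condition the matching is one-to-one. So the matched index sets $V,V'$ have a common size $v$. The unmatched columns are independent of each other and of the matched columns. Integrating them out gives

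$$
E_0\big[F(\mathbf X_\pi,\mathbf Y)F(\mathbf X_{\pi'},\mathbf Y)\big]=E_0\big[F_V(\mathbf X_{\pi(V)},\mathbf Y)F_{V'}(\mathbf X_{\pi'(V')},\mathbf Y)\big]\le\|F_V\|\,\|F_{V'}\| .
$$

For $v=0$ this is at most 1, because $F_\emptyset\le E_Q[\Lambda\mid\mathbf Y]=1$.

A uniform map $[K]\to[L]$ has at least $v$ values within distance $\Delta$ of the range of $\pi$ with probability at most $\binom Kv\{(2\Delta+1)K/L\}^v$. Conditioning it to be a placement at most doubles this for large $L$. This proves the second form of $S$.

If $\Delta=0$, an overlap of size $v$ has probability at most $\binom Kv(K/L)^v\le z^v/v!$. Given their ranges, $\pi$ and $\pi'$ are independent uniform bijections onto them. So the middle expression above averages to $\|\bar F_v\|^2$, which proves the first form. ∎

For an ordering $o$ of $[K]$, let $B(o,j)$ be the set of indices that precede $j$.

**Lemma 2.** *There is a distribution on orderings such that, for every $j$,*

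$$
E_o\big[I(B(o,j)\cup\{j\})-I(B(o,j))\big]\le D .
$$

*Proof.* By the minimax theorem, it suffices to find, for each probability vector $w$ on $[K]$, an ordering whose $w$-weighted increment is at most $D$. Relabel so that $w_1\ge\dots\ge w_K\ge w_{K+1}=0$, and use this order. Then

$$
\sum_jw_j\{I([j])-I([j-1])\}=\sum_j(w_j-w_{j+1})I([j])\le D\sum_jj(w_j-w_{j+1})=D .\qquad∎
$$

Give each individual $k$ an ordering $o_k$ from this distribution, independently of the other orderings and of the data. Below, $\mathbb P$ and $\mathbb E$ refer to the orderings together with a causal array drawn from $P^n$. Put

$$
\ell_{kj}(x)=\frac{P(X_{kj}=x\mid X_{k,B(o_k,j)},Y_k)}{\mu(x)}\in[0,M],
$$

with $\ell_{kj}\equiv1$ if the conditioning event is null. For $s>0$ define

$$
u_j=\sum_k\log\ell_{kj}(X_{kj}),\qquad g_{kj}=\sum_x\mu(x)\ell_{kj}(x)^{1+s}-1\ge0,\qquad G_j=\sum_kg_{kj}.
$$

By the chain rule, $\Lambda=\exp(\sum_ju_j)$ for every choice of orderings. By Lemma 2,

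$$
\mathbb E\sum_x\mu(x)\psi(\ell_{kj}(x))=\mathbb E\log\ell_{kj}(X_{kj})\le D.\tag{7}
$$

The next lemma is the key step. It shows that constraints on single SNPs control the marginals on all subsets.

**Lemma 3.** *Let $\mathcal A$ be an event depending on the array and the orderings, and let $F=E_o[\Lambda1_{\mathcal A}]$. Then $F$ is a truncation of mass $\mathbb P(\mathcal A)$, and the following hold for every $V$.*

*(a) If $\max_ju_j\le\zeta$ on $\mathcal A$, then $F_V\le e^{\zeta|V|}$.*

*(b) If in addition $0<s\le1$ and $\max_jG_j\le\Gamma$ on $\mathcal A$, then $\|F_V\|^2\le e^{\{(1-s)\zeta+\Gamma\}|V|}$.*

*Proof.* Fix the orderings, $\mathbf Y$ and $\mathbf X_V$. Then $\exp(\sum_{j\notin V}u_j)$ is a probability density for $\mathbf X_{V^c}$ with respect to the product of copies of $\mu$. To see this, integrate each individual's genotypes in $V^c$ from last to first in the order $o_k$. At each step the variable occurs in just one remaining factor, and that factor integrates to 1.

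Let $E^V$ average over the orderings and this density. Then

$$
F_V=E^V\Big[\exp\Big(\sum_{j\in V}u_j\Big)1_{\mathcal A}\Big],
$$

which gives (a). By Jensen's inequality,

$$
\|F_V\|^2\le E_QE^V\Big[\exp\Big(2\sum_{j\in V}u_j\Big)1_{\mathcal A}\Big]=\mathbb E\Big[\exp\Big(\sum_{j\in V}u_j\Big)1_{\mathcal A}\Big].
$$

On $\mathcal A$ we have $u_j\le(1-s)\zeta+\Gamma+(su_j-G_j)$. Given $o_k$, $Y_k$ and the genotypes preceding $j$, the variable $g_{kj}$ is known, and $\ell_{kj}(X_{kj})^s$ has mean $1+g_{kj}\le e^{g_{kj}}$. Successive conditioning within each individual gives $\mathbb E\exp\sum_{j\in V}(su_j-G_j)\le1$. This proves (b). ∎

**Lemma 4.** *For every $s>0$ and every $j$,*

$$
\mathbb Eg_{1j}\le s(1+s)M^sD,\qquad \mathbb P(u_j>\zeta)\le\exp(-s\zeta+n\mathbb Eg_{1j}).
$$

*If $s\le1$ and (A3) holds, then $\mathbb Eg_{1j}\le s(1+s)D+o(D)$ and $\mathbb Eg_{1j}^2=o(D)$, uniformly in $j$.*

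*Proof.* Drop the indices, and put $\psi_s(x)=x^{1+s}-1-(1+s)(x-1)$, so that $g=\sum_x\mu\,\psi_s(\ell)$. Comparing second derivatives gives $\psi_s\le s(1+s)M^s\psi$ on $[0,M]$. The first bound follows from (7). The second is Markov's inequality, since $\mathbb Ee^{su_j}=(1+\mathbb Eg)^n$.

Now assume (A3). Let $\ell^*(x)=P(X_j=x\mid X_{[K]\setminus j},Y)/\mu(x)$. Since $\ell(x)$ is a conditional expectation of $\ell^*(x)$, for each $\eta>0$,

$$
\mathbb E\sum_x\mu\,(\ell-1-\eta)_+\le\mathbb E\sum_x\mu\,(\ell^*-1-\eta)_+\le P\{\ell^*(X_j)>1+\eta\}=o(D).
$$

Considering $x\le1+2\eta$ and $x>1+2\eta$ separately and using (6), we have on $[0,M]$

$$
(x-1)_+^3\le4\eta M\psi(x)+2M^2(x-1-\eta)_+ .
$$

As $\eta$ is arbitrary, $\tau:=\mathbb E\sum_x\mu\,(\ell-1)_+^3=o(D)$.

For $s\le1$ we have $x^{s-1}\le1/x+(x-1)_+$. Integrating twice gives $\psi_s(x)\le s(1+s)\{\psi(x)+(x-1)_+^3/6\}$. Hence $\mathbb Eg\le s(1+s)(D+\tau/6)$.

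Finally, let $d=\max_x\ell(x)-1\ge0$. Then $g\le\sum\mu\ell^2-1\le d$. Also $|\ell-1|\le Md$, because $\ell-1$ has $\mu$-mean zero, so $g\le M^2d^2$. Therefore $g^2\le M^2d^3\le M^3\sum\mu(\ell-1)_+^3$, and $\mathbb Eg^2\le M^3\tau$. ∎

We also use two known inequalities, in which $\|f\|_p=(Ef^p)^{1/p}$ and $f\ge0$ is bounded.

**Lemma 5.** *(a) [Mossel, Oleszkiewicz and Sen (2013)] On any product probability space, $\|T_\rho f\|_{p'}\ge\|f\|_p$ whenever $p'<p<1$ and $\rho\le(1-p)/(1-p')$.*

*(b) [O'Donnell (2014), Chapter 10] For each $\rho<1$ there is $p=p(\rho,M)\in(1,2)$ such that $\|T_\rho f\|_2\le\|f\|_p$ on every power of $(\mathcal X,\mu)$.*

Part (a) passes from finite to general spaces by conditioning on finite partitions. Its use as a smoothing device in testing problems follows Liu, van Handel and Verdú (2020).

## Appendix B: Proofs of the main results

### Proof of Theorem 1

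(i) Let $V$ attain $D$, and put $v=|V|$. Reject if

$$
\sum_k\log\lambda_V(X_{k,\pi(V)},Y_k)>(1+\delta/2)\,v\log L
$$

for some placement. There are at most $L^v$ such sums. Under $H_0$ the exponential of each has mean 1 given $\mathbf Y$. So the level is at most $L^{-\delta v/2}$.

For $t\le B$ and $B\ge0$ we have $t^2\le(2+B)(t-1+e^{-t})$. For $t\le0$ this follows from Taylor's formula, and for $t>0$ from $e^{-t}\ge(2-t)/(2+t)$. Take $t=\log\lambda_V\le v\log M$ and use $E_P\lambda_V^{-1}\le1$ to get

$$
E_P\log^2\lambda_V\le(2+v\log M)\,I(V).
$$

At the true placement the sum has mean $nI(V)\ge(1+\delta)v\log L$. By Chebyshev's inequality, the type II error is $O\{v/(nI(V))\}=O(1/\log L)$.

For the lower bounds, take $s\in(0,1]$ and $\zeta=\log(L/K)$. We claim that $R_n\to1$ if some $\Gamma$ satisfies

$$
n\max_j\mathbb Eg_{1j}\le\Gamma,\qquad K\max_j\mathbb P(G_j>\Gamma)\to0,\qquad 
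\kappa:=(2\Delta+1)K(K/L)^se^{\Gamma}\to0.\tag{8}
$$

Apply Lemma 3 with $\mathcal A=\{u_j\le\zeta\text{ and }G_j\le\Gamma\text{ for all }j\}$. By Lemma 4, $\sum_j\mathbb P(u_j>\zeta)\le\kappa$, so the mass tends to 1. Moreover,

$$
\frac{(2\Delta+1)K^2}{L}\,e^{(1-s)\zeta+\Gamma}=\kappa .
$$

So Lemma 1 applies with $S\le2(e^\kappa-1)\to0$, which proves the claim.

It remains to verify (8) in each case. Note that $\kappa\le L^{1-(1+s)\alpha+o(1)}e^\Gamma$, and that $G_j$ is a sum of independent variables in $[0,M]$.

(ii) Take $s=1$ and $\Gamma=(\alpha-1/2)\log L$, so that $\kappa\to0$. By Lemma 4, $\mathbb EG_j\le2Mc\log L$. For small $c$ this is below $\Gamma$, and the Chernoff bound gives

$$
\mathbb P(G_j>\Gamma)\le\Big(\frac{2eMc}{\alpha-1/2}\Big)^{\Gamma/M}\le\frac1L .
$$

(iii) Put $r=r^*(\alpha)-\delta$. Take $s=1$ if $\alpha<3/4$, and $s=\sqrt{1-\alpha}/(1-\sqrt{1-\alpha})$ otherwise. In both cases

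$$
s(1+s)\,r^*(\alpha)=(1+s)\alpha-1 .
$$

Thus $\Gamma=s(1+s)(r+\delta/2)\log L$ gives $\kappa\to0$. By Lemma 4, $n\mathbb Eg_{1j}\le\{s(1+s)r+o(1)\}\log L$ and $n\mathbb Eg_{1j}^2=o(\log L)$. For any fixed $\theta>0$,

$$
\mathbb P(G_j>\Gamma)\le\exp\big(-\theta\Gamma+\theta n\mathbb Eg_{1j}+\theta^2e^{\theta M}n\mathbb Eg_{1j}^2\big)\le L^{-\theta s(1+s)\delta/2+o(1)} .
$$

A large $\theta$ gives (8).

(iv) Choose $s$ small and $r'$ such that $(1+s)M^s(1-\delta)<r'<1$. Take $\Gamma=sr'\log L$. By Lemma 4, $\mathbb EG_j/\Gamma$ is bounded by a constant below 1. The Chernoff bound gives $\mathbb P(G_j>\Gamma)\le L^{-c'}$ for some $c'>0$. Since $K=L^{o(1)}$, we also have $\kappa=L^{-s(1-r')+o(1)}$. So (8) holds. ∎

### Proof of Theorem 2

The lower bound follows from Lemma 1, applied to a minimizer in (3).

For the upper bound, let $F$ attain $\mathcal H_n(z/500)=1-\epsilon$. Write $m=E_QF$ and $\mathcal E=\mathcal E_{z/500}(F)$, so that $\epsilon=m-\mathcal E$. The gradient of $\mathcal E_{z/500}$ at $F$ is $\Phi$. Optimality gives $E_Q[(F'-F)(\Phi-1)]\ge0$ for every truncation $F'$. Hence, almost everywhere, $F=\Lambda$ on $\{\Phi<1\}$ and $F=0$ on $\{\Phi>1\}$. It follows that $P^n(\Phi<1)\le m$ and $2\mathcal E=E_Q[F\Phi]\le m$. Therefore

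$$
\mathcal E\le\epsilon,\qquad P^n(\Phi<1)\le m\le2\epsilon.\tag{9}
$$

Also $\epsilon>0$, since $m=0$ would give $\Phi=0$ and contradict (9).

*Type I error.* We have $K(K-1)\cdots(K-v+1)\ge(K/e)^v$ and $e^2/500<1/64$. Thus $\|a_v\|^2\le4\mathcal E\,v!/(64L)^v$. Put $a_0=0$. The kernel $b_u$ is the sum over $w\ge0$ of $\binom{K-u}{w}$ times an orthogonal projection of $a_{u+w}$. Using $(u+w)!\le2^{u+w}u!\,w!$ and $z\le1$,

$$
\|b_u\|\le\sum_{w}\frac{K^w}{w!}\|a_{u+w}\|\le2\Big(\frac{\mathcal E\,u!}{(32L)^u}\Big)^{1/2}\sum_{w\ge0}32^{-w/2}\le\Big(\frac{6\,\mathcal E\,u!}{(32L)^u}\Big)^{1/2}.
$$

The terms of $H$ are orthogonal under $H_0$, and $T_{1/4}$ preserves null means. So

$$
E_0\mathrm{HC}^W=\sum_u\binom Lu16^u\|b_u\|^2\le12\,\mathcal E .
$$

By (9) and Markov's inequality, the type I error is at most $12\sqrt\epsilon$.

*Type II error.* Condition on the placement and the causal array, and suppose $\Phi\ge1$. The noncausal columns are still i.i.d. $\mu^n$. Let $E'$ integrate them out. Write $T_{1/4}=T'T''$, where $T'$ acts on the noncausal columns and $T''$ on the causal ones.

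Put $f=T''(H^2)$, viewed as a function of the noncausal columns. Each kernel $b_u$ has mean zero in each column. So $E'$ removes all terms of $H$ that involve a noncausal SNP, and $T''$ cancels the factor $4^{|U|}$ in the others. By Jensen's inequality,

$$
E'\sqrt f\ge E'T''H=\Phi\ge1 .
$$

Lemma 5(a) with $p=1/2$ and $p'=-1$ gives $E'[1/T'f]\le1$. Since $T'f=\mathrm{HC}^W$, the conditional probability of acceptance is at most $\sqrt\epsilon$. By (9), the total error is at most $12\sqrt\epsilon+2\epsilon+\sqrt\epsilon\le15\sqrt\epsilon$. ∎

### Proof of Theorem 3

We first prove the following claim. *Suppose $nD\le5\log L$ and $\mathcal H_n(z/500)\le1-c$ for a fixed $c>0$. Then $\mathcal H(z)\to0$ in each of two degraded experiments:*

- *(a) architecture $W$ with $n_1=\lfloor(1-\delta)n\rfloor$ individuals, provided (A4) holds;*
- *(b) architecture $W_\delta$ with $n_1=n$ individuals.*

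By hypothesis there is a truncation $F$ of mass at least $c$ with

$$
\|\bar F_v\|^2\le B_v:=v!\,(500/z)^v\qquad\text{for all }v.
$$

*Step 1: degrading the data shrinks the norms.* We construct a truncation $F^{(1)}$ for the degraded experiment, of the same mass, such that for a fixed $a>0$,

$$
\|\bar F^{(1)}_v\|^2\le B_vL^{-av}.\tag{10}
$$

In case (a), let $F^{(1)}$ be the $Q$-marginal of $F$ on $n_1$ distinct individuals, averaged over their ordered choice. Let $\bar F_v=\sum_{A\subset[n]}f_A$ be the Hoeffding decomposition over *individuals*, and put

$$
\phi(\rho)=\sum_A\rho^{|A|}\|f_A\|^2 .
$$

A set $A$ is retained with probability at most $(1-\delta)^{|A|}$. So by convexity $\|\bar F_v^{(1)}\|^2\le\phi(1-\delta)$.

If $J$ contains each individual independently with probability $\rho$, then $\phi(\rho)=E_J\|E_Q[\bar F_v\mid\text{individuals in }J]\|^2$. Since $F\le\Lambda$, this conditional expectation lies between 0 and the average of $\prod_{k\in J}\lambda_V$ over ordered $v$-tuples $V$. By (A4),

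$$
\phi(\rho)\le\max_{|V|=v}\{1+\rho\chi^2(V)\}^n\le L^{5C\rho v}.
$$

Fix $\rho\in(0,1-\delta)$ with $5C\rho\le\alpha-1/2$. Since $B_v\ge L^{(2\alpha-1)v}$, we get $\phi(\rho)\le B_v^{1/2}$. Define $\gamma\in(0,1)$ by $\rho^\gamma=1-\delta$. Hölder's inequality gives

$$
\phi(1-\delta)\le\phi(1)^{1-\gamma}\phi(\rho)^{\gamma}\le B_v^{1-\gamma/2}.
$$

This proves (10) with $a=\gamma(\alpha-1/2)$.

In case (b), let $F^{(1)}=T_{1-\delta}F$, where the operator acts on the $nK$ genotype entries. The likelihood ratio for $W_\delta$ is $T_{1-\delta}\Lambda$, so $F^{(1)}$ is a truncation, and $\bar F_v^{(1)}=T_{1-\delta}\bar F_v$. Given $\mathbf Y$, the function $\bar F_v$ has $L^1$ norm at most 1. Lemma 5(b) and interpolation between $L^1$ and $L^2$ give $\|T_{1-\delta}\bar F_v\|_2\le\|\bar F_v\|_2^{1-\gamma}$ conditionally on $\mathbf Y$, with $\gamma=2/p-1$. Jensen's inequality over $\mathbf Y$ gives $\|\bar F_v^{(1)}\|^2\le B_v^{1-\gamma}$, which again implies (10).

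*Step 2: the mass can be raised to $1-o(1)$.* All notation now refers to the degraded experiment. By data processing, it still satisfies $n_1D\le5\log L$. Put $\zeta=(a/4)\log L$ and $s=4/a$, and fix $\theta\in(0,1)$ with $5\theta s(1+s)M^s\le1/4$.

Let $J$ contain each individual independently with probability $1-\theta$. Let $F^{(1),J}$ be the $Q$-marginal of $F^{(1)}$ on these individuals. On the other individuals, let $\Lambda^{J^c}$ be the likelihood ratio, and let $\Psi^{J^c}$ be the truncation of Lemma 3 for the event $\{\max_ju_j\le\zeta\}$. Define

$$
N=E_J\big[F^{(1),J}\Lambda^{J^c}\big],\qquad N'=E_J\big[F^{(1),J}\Psi^{J^c}\big],\qquad F^{(2)}=\min\{\Lambda,\ N'\log L\}.
$$

Then $N'\le N$. By Markov's inequality and the first bound of Lemma 4,

$$
E_Q(N-N')\le Ke^{-s\zeta}\{1+\theta s(1+s)M^sD\}^{n_1}\le KL^{-3/4}\le L^{-1/4}.
$$

Let $w=F^{(1)}/\Lambda\in[0,1]$, which has mean at least $c$ under $P^{n_1}$. Then $N=\Lambda\,T_{1-\theta}w$, where the operator now redraws whole individuals from $P$. Apply Lemma 5(a) with $p=\theta/(2-\theta)$ and $p'=-p$. Since $w^p\ge w$, it gives $E_{P^{n_1}}(T_{1-\theta}w)^{-p}\le1/c$. Hence

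$$
E_QF^{(2)}\ge P^{n_1}\Big(T_{1-\theta}w\ge\frac1{\log L}\Big)-\frac{\log L}{L^{1/4}}\ge1-\frac1{c(\log L)^p}-\frac{\log L}{L^{1/4}}\to1 .
$$

The two factors in $N'$ involve disjoint sets of individuals, so their marginals on any $V$ multiply. By Lemma 3(a),

$$
\bar F_v^{(2)}\le(\log L)\,L^{av/4}\,E_JE_Q\big[\bar F_v^{(1)}\mid\text{individuals in }J\big].
$$

Conditional expectations contract the $L^2$ norm. So by (10),

$$
\mathcal E_z(F^{(2)})\le(\log L)^2\sum_{v\ge1}(500L^{-a/2})^v\to0 .
$$

This proves the claim.

*Step 3: conclusion.* By Theorem 2, $\mathcal H_n(z)<1/2$ implies $R_n>1/4$. So Theorem 1(i) gives $n^*\le\lceil2\log L/D\rceil$ for large $L$. The proof of Theorem 1(ii) shows that $\mathcal H_n(z)\to0$ when $nD\le c(\alpha,M)\log L$. Since $D\le\log M$, it follows that $n^*\to\infty$.

For (i), apply the claim at $n=n^*-1$, with $\delta/2$ in place of $\delta$. By monotonicity, $\mathcal H_n(z)\to0$ for $n\le(1-\delta)n^*$, and so $R_n\to1$.

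Now take $n=\lceil(1+\delta)n^*\rceil$. Suppose $\mathcal H_n(z/500)\le1-c$ along a subsequence. The claim, with $\delta/(1+\delta)$ in place of $\delta$, then gives $\mathcal H_{n^*}(z)\to0$, which contradicts the definition of $n^*$. Thus $\mathcal H_n(z/500)\to1$ for this and all larger $n$. By Theorem 2, $\mathrm{HC}^W$ has asymptotically full power.

For (ii), $\liminf R_n>0$ implies both hypotheses of the claim, by Theorems 1(i) and 2. Apply case (b) and then Theorem 2. ∎

### Proof of Proposition 1

For a categorical trait, $\lambda_V\le1/\min_y\nu(y)$. So (6) gives $\chi^2(V)\le2I(V)/\min_y\nu(y)$.

For Gaussian noise we use a tail argument like that of Jia, Polyanskiy and Wu (2023). Take $\beta_0=0$, $\sigma=1$ and $|f|\le B$ with $B\ge1$. Let $p$ be the density of $Y$ given $X_V=x_V$, let $p_0$ be the marginal density, and put $w=p/p_0$. Both log-densities have derivatives in $[-y-B,-y+B]$. So $\log w$ is $2B$-Lipschitz. Also $w(0)\le e^{B^2/2}$.

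Put $A=e^{B^2+2}$. By (6), the set $\{w\le A\}$ contributes at most $2A\,\mathrm{KL}(p\|p_0)$ to $\int(w-1)^2p_0$. If $w$ reaches $A$ on $(0,\infty)$, let $y_0$ be the first such point. On $[y_0-1/(2B),y_0]$ we have $\psi(w)\ge1$ and $p_0\ge p_0(y_0)/e$. Hence $p_0(y_0)\le2eB\,\mathrm{KL}(p\|p_0)$, while

$$
\int_{y_0}^\infty w^2p_0\le A^2p_0(y_0)\int_0^\infty e^{5Bt-t^2/2}\,dt .
$$

The negative half-line is treated in the same way. Averaging over $x_V$ gives $\chi^2(V)\le C(B)\,I(V)$. ∎

### Proof of Proposition 2

Put $\zeta=\frac12(\alpha-\frac12)\log L$ and $s=(\log L)/\zeta$. For a causal SNP $j$, let $\Lambda_j=\prod_k\lambda_{\{j\}}$. The argument of Lemma 4, with no preceding genotypes, gives

$$
P^n(\Lambda_j>e^\zeta)\le L^{-1}\exp\{s(1+s)M^snD_1\}\le L^{-3/4}
$$

for small $c$. So all causal SNPs have $\Lambda_j\le e^\zeta$ with probability tending to 1. A change of measure gives $E[p_j^{-1/2};\Lambda_j\le e^\zeta]\le2e^\zeta$. Therefore

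$$
\sum_{j\text{ causal}}p_j^{-1/2}=O_P(Ke^\zeta)=o_P(\sqrt L).\tag{11}
$$

The noncausal $p$-values are i.i.d. uniform. Replace the causal ones by fresh uniform variables, which also satisfy (11). Since $1\{p\le t\}/\sqrt t\le p^{-1/2}$, the statistic $\mathrm{HC}_L$ changes by $o_P(1)$. By (11), $L$ times the smallest causal $p$-value tends to infinity in probability, both before and after the replacement. The smallest noncausal $p$-value is $O_P(1/L)$, so the minimum is unchanged with probability tending to 1. ∎

### Proof of Proposition 3

For the empirical law $\hat p$ of $m$ draws from a law $p$ on $d$ points, Agrawal (2020) proves that

$$
E\exp\{\theta m\,\mathrm{KL}(\hat p\|p)\}\le(1-\theta)^{-(d-1)},\qquad0\le\theta<1 .
$$

Conditionally on $\mathbf Y$, it follows that $E_0e^{\theta G_A}$ is bounded uniformly over $|A|\le v$. Choose $\theta<1$ with $\theta(1+\delta/2)>1$. A union bound shows that the level tends to 0.

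The statistic $G_A$ is the log-likelihood ratio maximized over all conditional genotype laws. Hence $G_{\pi(V)}\ge\sum_k\log\lambda_V$ at the true placement. The power calculation of Theorem 1(i) now applies, with $V$ attaining $D_v$. ∎

### Proof of Proposition 4

The law $\nu$ is uniform, which gives (A4). If $Kb\to0$, then $W\to1/2$ uniformly, which gives (A3).

Fix $L$ and $r>0$, let $b\to0$, and take $n=\lfloor r\log L/D\rfloor$. Then $2I(V)/b^2$ tends to the number of modules contained in $V$. So $D\sim b^2/(2v)$ and $nb^2\to\tau^2:=2vr\log L$.

For the $N=\binom Lv$ sets $A$ of $v$ SNPs, put $Z_A=n^{-1/2}\sum_kY_k\prod_{j\in A}\xi(X_{kj})$. Under $H_0$ these converge jointly to independent $N(0,1)$ variables. The log-likelihood ratio of a placement is

$$
\sum_i\big(\tau Z_{\pi(A_i)}-\tau^2/2\big)+o_P(1).
$$

So $R_n=E_0\min(1,\tilde\Lambda)$ converges to the risk of a normal means problem, in which the coordinates indexed by $K/v$ random disjoint sets have mean $\tau$. Choose $b=b_L$ so small that the two risks differ by at most $1/L$ for the first $L$ values of $r$ in an enumeration of the positive rationals.

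Now let $L\to\infty$. A uniform choice of $K/v$ distinct sets is disjoint with probability $1-O(K^2/L)$, so the disjointness constraint can be dropped. We obtain the sparse normal means problem with $N^{(1-\alpha)/v+o(1)}$ signals of size $(1+o(1))\sqrt{2r\log N}$. Its risk tends to 1 for $r<r^*(1-(1-\alpha)/v)$ and to 0 for $r$ above that value [Ingster (1997), Donoho and Jin (2004), Hall and Jin (2010)]. Theorem 3(i) identifies this value as the limit of $n^*D/\log L$. ∎
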